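# Tight Training and Prompt Complexity of Nonlinear Transformers for Chain-of-Thought Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-Thought (CoT) prompting lets a trained Transformer solve a new multi-step task from worked examples. Li et al. (2025) bounded the cost of acquiring this ability by stochastic gradient descent (SGD) on one softmax attention layer. We determine the order of the training time for that model and algorithm. Suppose the training distribution is exchangeable over a large set of $M$ patterns, and a fraction $\alpha$ of the examples match the query. Then SGD with step size $\eta$ reaches loss $\epsilon$ after $\Theta(\eta^{-1}M(\alpha^{-1}+\epsilon^{-1}))$ iterations, independently of the number $K$ of reasoning steps. For constant $\alpha$, one prompt per iteration suffices, and the number of training prompts falls from $\tilde O(KM\epsilon^{-1}\max\{\epsilon^{-2},M\})$ to $\tilde O(M/\epsilon)$. For unseen tasks with noisy and erroneous examples, we reduce the dependence of the prompt length on the frequency of useful examples from inverse quadratic to inverse linear. A lower bound for all predictors matches this up to a logarithm.

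## 1 Introduction

A CoT prompt contains examples of a task together with their intermediate steps (Wei et al., 2022). The model answers a query by generating such steps itself. In-context learning (ICL) is the variant in which the examples show only inputs and final outputs.

Li et al. (2025) analyzed how a one-layer softmax Transformer is trained to perform CoT. Their Theorem 1 bounds the number of iterations and the batch size. Their Theorem 2 bounds the number of examples needed on a new task. Neither comes with a lower bound. The batches must be larger than the pattern set, and the bound on the testing prompt can be exponential in $K$. This leaves the following question.

<p align="center"><i>How much training, and how many examples, does this Transformer actually need for CoT?</i></p>

### 1.1 Major Contributions

We keep the architecture, the squared loss, and constant-step SGD on the whole key–query matrix. In the table, $\Lambda$ is a logarithmic factor and $\alpha',\tau,\rho$ measure the quality of the testing examples (Section 3.2).

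| | Li et al. (2025) | This paper |
|---|---|---|
| $\eta\,\times$ iterations | $O(\frac{K^3}{\alpha^2}\log\frac K\epsilon+MK(\frac1\alpha+\frac1\epsilon))$ | $\Theta(M(\frac1\alpha+\frac1\epsilon))$ |
| Batch size | $O(\max\{\epsilon^{-2},M\}\log M)$ | $\lceil O(\eta\alpha^{-5}\Lambda^2)\rceil$ |
| Testing examples | $O((\alpha'\tau\rho)^{-2}\log M)$ | $O((\alpha'\tau\rho^2)^{-1}\log M)$ |

1. **Matching bounds on the training time.** Theorem 1 bounds the loss of SGD from both sides. It allows batches much smaller than $M$.
2. **A nearly optimal prompt length.** Theorem 2 gives the improved bound for the trained model under distribution shift, and Theorem 3 gives the lower bound. Theorem 4 makes the same improvement for ICL.
3. **A corrected condition for distribution shift.** The earlier condition on the testing patterns is insufficient (Remark 3). We replace it by a separation condition.

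Our hypotheses are not identical to those of Li et al. Remark 1 lists the differences.

### 1.2 Related Works

**Expressive power and training of CoT.** Feng et al. (2023) show that intermediate steps enlarge what Transformers can compute. Training guarantees are known for parity (Kim and Suzuki, 2025), state tracking (Huang et al., 2025), and nearest neighbors (Wu and Cao, 2026). These tasks differ from the one studied here.

**Convergence of softmax attention.** Huang et al. (2023) study one-step ICL with $M$ balanced orthonormal features. They prove that population gradient descent on one block of the key–query matrix takes $O(\eta^{-1}(M^2\log M+M\epsilon^{-1}\log(M/\epsilon)))$ iterations. Our gradient identity (3) is of the same type as theirs. Zhang et al. (2026) prove a tight $\Theta(1/T)$ rate in a teacher–student model. Wang et al. (2024) and Wu and Cao (2026) use symmetry to reduce population dynamics to a few scalars. Small batches break this symmetry, which is the main difficulty below.

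**Prompt complexity.** Wang et al. (2026) analyze an idealized rule that counts transitions and outputs the most frequent one. For step-dependent transitions they use $O(\log(KM')/(q_{\min}\Delta^2))$ examples, where $M'$ is the number of states, $q_{\min}$ the least visit probability, and $\Delta$ an additive margin. The idea of counting visits step by step is theirs. We obtain a sharper bound, and obtain it for the trained Transformer.

## 2 Problem Formulation

We use the model of Li et al. (2025). A task is a composition $f=f_K\circ\cdots\circ f_1$, with $K\ge2$, of permutations of $[M]$. The index $j$ represents the training-relevant (TRR) pattern $\mu_j\in\mathbb R^d$. These patterns are orthonormal.

### 2.1 Training Prompts and the Model

A training sample consists of an array
$$y_{n,h}=f_h(y_{n,h-1}),\qquad 0\le n\le l_{tr},\quad 1\le h\le K,$$
with initial entries $y_{n,0}$, and an independent uniform step $k\in[K]$. Row $0$ is the chain of the query. Write $z_h=y_{0,h}$, $q=z_{k-1}$ and $z=z_k$.

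The prompt has one context column for each step of rows $1,\dots,l_{tr}$, and one for each step $h<k$ of row $0$. A column $i$ with input $x_i$, label $y_i$ and step $h_i$, and the query, are embedded as
$$\tilde p_i=(\mu_{x_i};\mu_{y_i})+c_{h_i},\qquad \tilde q=(\mu_q;0)+c_k .$$
The positional encodings $c_1,\dots,c_K\in\mathbb R^{2d}$ are orthonormal. They have zero lower half and are orthogonal to the patterns. The output and the losses are
$$F=\sum_i\omega_i\,(0\ \ I_d)\,\tilde p_i,\qquad \omega=\operatorname{softmax}\big((\tilde p_i^\top W\tilde q)_i\big),\qquad \ell=\tfrac12\|F-\mu_z\|^2,\qquad L(W)=\mathbb E\,\ell .$$

### 2.2 Training Algorithm

The entries of $W_0$ are independent $\mathcal N(0,\xi^2)$. Each of $T$ iterations draws $B$ fresh independent samples and sets $W_{t+1}=W_t-\eta\langle\nabla\ell\rangle_t$. Here $\langle\cdot\rangle_t$ is the batch average at $W_t$.

### 2.3 Chain-of-Thought and In-Context Inference

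A CoT testing prompt has $l_{ts}$ examples of $K$ steps each. At step $k$, the model outputs the testing pattern nearest to $F$. The completed step is appended to the context, and its output becomes the next query. The CoT error is the fraction of incorrect steps, averaged over queries.

In an ICL prompt, the first column of an example holds its input and final output. Its other columns are zero before positional encoding. The model decodes once, with $k=1$, and the answer is compared with $z_K$.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Learning the patterns determines the training time.** Positions are learned first. Afterwards, prompts from all $K$ steps train the same pattern-matching weights, so no factor $K$ is lost.

**P2. Batches need not cover the patterns.** Each pattern is affected by an $O(1/M)$ share of the gradient noise, and this noise averages out over time.

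**P3. The least informative step determines the prompt length.** An example helps at step $k$ whenever it makes the correct transition there, even if it errs elsewhere.

### 3.2 The Formulation of Data and Tasks

**Training data.** Rows $0,1,\dots,\alpha l_{tr}$ start at $z_0$ and are called *matching*. The other rows start elsewhere. As in Li et al., $\alpha\le1-c_0$ for a fixed $c_0>0$. All constants may depend on $c_0$.

**Condition 1.**

(a) The law of the array is invariant under relabeling by any permutation of $[M]$.

(b) Two distinct entries $y_{n,h}$ and $y_{n',h'}$, with $0\le h,h'\le K$, are equal with probability at most $2/M$, unless $h=h'$ and both rows are matching.

The next condition is needed only for testing. It says that the query pattern sometimes appears at a wrong step during training.

**Condition 2.** For every non-matching row $n$ and all distinct $h,k\in[K]$,
$$\Pr(y_{n,h-1}=z_{k-1},\ y_{n,h}\ne z_k)\ge 1/(2M).$$

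**Example 1.** Let $z_0$ be uniform, and start the non-matching rows independently and uniformly on the other patterns. Both conditions hold for the following tasks.

- The $f_h$ are independent uniform permutations. The probabilities in Condition 1(b) are at most $1/(M-1)$, and the probability in Condition 2 is $M^{-1}-M^{-2}$.
- Each $f_h$ shifts a common uniformly random cyclic order by $h$ places, and $K(K+1)/2<M$. The probabilities in Condition 1(b) are $0$ or $1/(M-1)$, and that in Condition 2 is $1/(M-1)$. This is the task family in the experiments of Li et al.

**Testing data.** A testing task permutes $M'\le M$ orthonormal testing-relevant (TSR) patterns $\mu'_j$ at each step. Every input and label of an example is a TSR pattern plus a noise vector of norm at most $1$. The noise is orthogonal to all TSR patterns. Patterns and noise are orthogonal to the positional encodings. Queries are noiseless, and testing prompts are independent of training.

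For each query, the initial patterns of the examples are fixed, and at least a fraction $\alpha'$ of them equal the query. The examples then evolve independently under transition matrices $A_1,\dots,A_K$ with
$$A_k(i,j)\le(1-\rho)A_k(i,f_k(i))\qquad\text{for }j\ne f_k(i).$$
Let $\tau$ be the least probability, over initial patterns, of an entirely correct trajectory.

**Definition 1.** For a query with correct chain $z_0,\dots,z_K$, let $\phi_k$ be the expected fraction of examples that move from $z_{k-1}$ to $z_k$ at step $k$. Put
$$\rho_k=1-\max_{j\ne z_k}\frac{A_k(z_{k-1},j)}{A_k(z_{k-1},z_k)},\qquad I=\min_{z_0,k}\phi_k\rho_k^2 .$$
Since $\phi_k\ge\alpha'\tau$ and $\rho_k\ge\rho$, we have $I\ge\alpha'\tau\rho^2$.

### 3.3 The Sample Complexity of the Training Stage

Fix $\beta\in(0,1)$, a number $\Lambda\ge\log(MT/\beta)$, and an initialization scale $\xi\le\beta/(10dM^4)$. Below, $C$ is a sufficiently large constant and $c>0$ is a sufficiently small one.

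**Theorem 1.** Assume Condition 1 and

(i) $l_{tr}\ge C/\alpha$;

(ii) $M\ge CK(K+\alpha^{-1})\Lambda$;

(iii) $\eta\le1$ and $B\ge C\eta\alpha^{-5}\Lambda^2$.

With probability at least $1-\beta$, the following hold for all $t\le T$:
$$
\begin{aligned}
L(W_t)&\le \frac{CM}{\eta t}&&\text{if }\eta t\ge CM/\alpha,\\
L(W_t)&\ge c&&\text{if }\eta t\le cM/\alpha,\\
L(W_t)&\ge \frac{cM}{M+\eta t}&&\text{always.}
\end{aligned}
$$
Thus, for $\epsilon<c$, the loss first reaches $\epsilon$ after $\Theta(\eta^{-1}M(\alpha^{-1}+\epsilon^{-1}))$ iterations, provided the horizon $T$ is that long.

One may take $\eta=1$ and $B\asymp\alpha^{-5}\Lambda^2$, or $B=1$ and $\eta\asymp\alpha^5\Lambda^{-2}$. Either choice uses $O(\alpha^{-5}\Lambda^2M(\alpha^{-1}+\epsilon^{-1}))$ prompts.

**Remark 1.** Condition 1(a) is stronger than the uniform marginals stated by Li et al. Condition 1(b) relaxes their assumption that different step functions never share an output. Their Theorem 1 does not state a condition like (ii), although the proof of their Lemma 4 invokes $M\gtrsim K^4/\alpha$. Our batch requirement is the smaller one when $\eta\alpha^{-5}\Lambda^2\ll\max\{\epsilon^{-2},M\}\log M$.

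### 3.4 CoT Generalization Guarantee

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\mu_i-\mu_j\}$.

**Theorem 2 (CoT generalization).** Assume the hypotheses of Theorem 1 with $\Lambda\ge\log(MTl_{ts}/\beta)$, Condition 2, and the following.

(iv) For some $\gamma\in(0,1]$, we have $\langle\mu_i'-\mu_j',\Pi\mu_i'\rangle\ge\gamma$ whenever $i\ne j$. The noise is orthogonal to every $\Pi\mu'_j$.

(v) Training is sufficiently accurate:
$$M\ge CK\Lambda\Big(K\Lambda+\frac1{\alpha\rho}\Big),\qquad B\ge\frac{C\eta\Lambda^3}{\alpha^5\rho^2},\qquad \eta T\ge CM\Big(\frac1\alpha+\alpha^2\Big(\frac{CK}{I}\Big)^{2/\gamma}\Big).$$

If
$$l_{ts}\ge CI^{-1}\log(M/\beta),$$
then the CoT error of $W_T$ is zero with probability at least $1-\beta$. In particular, $C(\alpha'\tau\rho^2)^{-1}\log(M/\beta)$ examples suffice.

**Remark 2.** The bound improves that of Li et al. by a factor of at least $1/(\alpha'\tau)$. The gain can be larger. Suppose $M'=2$, the initial patterns are balanced, and each step is correct with probability $0.9$. Then $I$ is a constant, whereas $\tau^{-2}=0.9^{-2K}$.

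Also, $I\ge q_{\min}\Delta^2/A_{\max}$, where $A_{\max}$ is the largest transition probability. Up to the logarithm, this improves the step-dependent bound of Wang et al. (2026) by the factor $1/A_{\max}$, which can be of order $M'$.

**Remark 3.** The separation in (iv) holds with $\gamma=1$ for the TRR patterns and for any orthonormal set in the range of $\Pi$. Li et al. require only that each TSR pattern have a nontrivial component in the TRR span. This is not enough.

Take $\mu'_{1,2}=(\mu_1\pm\nu)/\sqrt2$, where the unit vector $\nu$ is orthogonal to all TRR patterns and positional encodings. No gradient involves $\nu$, so the two patterns receive the same scores up to $O(\|W_0\|)$. Use the identity task without errors, and start one third of the examples at the query $\mu'_1$. For small initialization, the first output is $\mu'_2$ at every prompt length.

**Theorem 3 (Lower bound).** Let $M'\ge3$, $\rho\in(0,1/2]$, $\alpha'\in(0,1]$ with $\alpha'l_{ts}$ an integer, and $\tau=s^{K-1}/(2-\rho)$ with $s\in[2/3,1]$. There are two tasks with these parameters and with $I=\alpha'\tau\rho^2$ such that the following holds. Any predictor that recovers $z_K$ from the prompt with probability at least $1-\beta$, for both tasks and every query, needs
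$$l_{ts}\ge\frac{1}{2I}\log\frac1{4\beta}.$$

### 3.5 ICL Generalization and Comparison with CoT

Let $A=A_1\cdots A_K$ and $\tau_o=\min_i\max_jA(i,j)$. Suppose that in each row of $A$, every entry but the largest is at most $1-\rho_o$ times the largest.

**Theorem 4 (ICL generalization).** Assume the hypotheses of Theorem 2 with $(\rho,I)$ replaced by $(\rho_o,\alpha'\tau_o\rho_o^2)$. With probability at least $1-\beta$, ICL returns $\arg\max_jA(i,j)$ for every query $i$.

Hence $O((\alpha'\tau_o\rho_o^2)^{-1}\log(M/\beta))$ examples give zero ICL error exactly when this maximizer is always $f(i)$. This is the criterion found by Li et al., now with shorter prompts. CoT does not need it.

## 4 The Mechanism of CoT and the Proof Sketch

### 4.1 The Trained Weights Are Nearly Symmetric

For a permutation $\sigma$ of $[M]$, let $O_\sigma$ permute the TRR patterns in both halves of $\mathbb R^{2d}$ and fix their orthogonal complement. Define
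$$\sigma W=O_\sigma WO_\sigma^\top,\qquad \overline W=\frac1{M!}\sum_\sigma\sigma W,\qquad \operatorname{as}(W)=\max_{\sigma\text{ a transposition}}\|W-\sigma W\|_F .$$
With $m=(M^{-1}\sum_j\mu_j;0)$, Appendix A shows that
$$\overline W_t=\overline W_0+\begin{pmatrix}a_t\Pi&0\\ b_t\Pi&0\end{pmatrix}+\sum_{h,k}Z_{hk}(t)\,c_h(c_k+m)^\top .\tag{1}$$
Put $\lambda_{hk}=e^{Z_{hk}-Z_{kk}}$ and $\lambda_k=\sum_{h\ne k}\lambda_{hk}$. Large $a$ selects the correct pattern, and small $\lambda_k$ selects the correct step.

**Proposition 1.** Assume the hypotheses of Theorem 1 and $\eta T\ge CM/\alpha$. Put $\varepsilon_T=\sqrt{M/(\eta T)}$. With probability at least $1-3\beta/5$,
$$e^{-a_T}\asymp\alpha\varepsilon_T,\quad |b_T|\lesssim\frac{K\Lambda}{\alpha M},\quad |Z_{hk}(T)|\lesssim\Lambda,\quad \operatorname{as}(W_T)\lesssim\alpha^{-5/2}\big(M^{-4}+\Lambda\sqrt{\eta/B}\big).\tag{2}$$
Under Condition 2, the same event gives $\lambda_k(T)\lesssim K\alpha\varepsilon_T$.

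### 4.2 An Overview of the Proof

We follow the two-stage picture of Li et al., in which positions are learned before patterns. The new step is the control of SGD noise.

We compare $W_t$ with its image under one transposition. Their difference involves only two patterns, so it receives an $O(1/M)$ share of both the noise variance and the negative curvature. The factor $1/M$ offsets the length of training. Each attention score involves at most three patterns, so these comparisons control all scores uniformly.

This comparison is related in spirit to algorithmic stability (Hardt et al., 2016) and leave-one-out analysis (Ma et al., 2020). We also use the hyperbolic cosine potential of Pinelis (1994) and the permutation martingale of Maurey (1979).

## 5 Conclusion, Limitations, and Future Works

We determined the SGD training time of this CoT model up to constants, and its worst-case prompt complexity up to a logarithm. The analysis needs exchangeable training data and a large pattern set. Through $\Lambda$, condition (ii) excludes accuracies that are exponentially small in $M$. The training lower bound concerns constant-step SGD under (i)–(iii), not all algorithms. We do not claim that the power $\alpha^{-5}$ or the requirements in (v) are optimal. Unequal pattern frequencies and deeper models remain open.

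# APPENDIX

## A Preliminaries

**Constants.** Write $l=l_{tr}$. Matrix norms are Frobenius norms. We use a small constant $\delta$ depending only on $c_0$. Implied constants in Lemmas 1–3, and in expressions $O(\delta)$, do not depend on $\delta$. Other implied constants may. The constant $C$ in the theorems is chosen last. In particular, $l\ge1/(\delta\alpha)$ and $M\ge K/(\delta\alpha)$.

**Attention masses.** A column is *on-step* if $h_i=k$, and *off-step* otherwise. A *target* is an on-step column with input $q$. Because the $f_h$ are permutations, there are $\alpha l$ targets, and no other on-step column has label $z$. We split the attention into four masses:

- $p$, on the targets;
- $u$, on the other on-step columns;
- $r$, on off-step columns with label $z$;
- $w$, on the other off-step columns.

Let $\pi_j$ be the mass on label $j$. Put $\theta=1-\pi_z=u+w$ and $S=\sum_{j\ne z}\pi_j^2\le\theta^2$. Then $2\ell=\theta^2+S$.

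**Gradients.** We have $\nabla\ell=\sum_ig_i\tilde p_i\tilde q^\top$, where $g_i=\omega_i\langle\pi-e_z,e_{y_i}-\pi\rangle=g_i^+-g_i^-$ and
$$g_i^+=\omega_i(\pi_z\theta+\pi_{y_i})\mathbf 1[y_i\ne z],\qquad g_i^-=\omega_i\big(S+\theta^2\mathbf 1[y_i=z]\big).\tag{3}$$
Thus $|g_i|\le2\theta\omega_i$, and the $g_i$ of the targets sum to $-2\ell p$. Define
$$G=\sum_ig_i^+=\sum_ig_i^-=\pi_z\theta^2+S,\qquad P_\pm=\sum_{h_i\ne k}\max(\pm g_i,0),\qquad Q=\sum_{h_i=k,\ y_i=q}|g_i| .$$

Let $\bar\mu=M^{-1}\sum_j\mu_j$. The average of $\mu_{\sigma(x)}\mu_{\sigma(q)}^\top$ over $\sigma$ is $\bar\mu\bar\mu^\top+\Pi/M$ if $x=q$, and $\bar\mu\bar\mu^\top-\Pi/(M(M-1))$ otherwise. Since $\sum_ig_i=0$, averaging the SGD update over $\sigma$ proves (1). The coefficients start at zero and have increments
$$\Delta a=\frac{-\eta}{M-1}\Big\langle\sum_{x_i=q}g_i\Big\rangle_t,\quad \Delta b=\frac{-\eta}{M-1}\Big\langle\sum_{y_i=q}g_i\Big\rangle_t,\quad \Delta Z_{hj}=-\eta\Big\langle\mathbf 1[k=j]\sum_{h_i=h}g_i\Big\rangle_t .\tag{4}$$

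**Definition 2.** A matrix $W$ is *regular* with parameters $(a,Z)$ if, on every training prompt, its scores are within $\delta$ of $a\mathbf 1[x_i=q]+Z_{h_ik}$, up to a shift common to all columns. A regular matrix is

- in *Stage I* if $|a|\le\delta$ and all $\lambda_{hk}\le e^\delta$;
- in *Stage II* if $a\ge-\delta$ and all $\lambda_k\le\delta\alpha$.

We write $\bar p=\alpha e^a/(1-\alpha+\alpha e^a)$, $\bar u=1-\bar p$, and $\psi=\psi(a)=\bar p\bar u^2$. In Stage II, $\bar p\gtrsim\alpha$. The symbol $\mathbb E_k$ denotes expectation given $k$.

**Lemma 1.** In Stage I, $P_+\lesssim\lambda_k$, $2\ell p\lesssim\alpha$, and
$$\mathbb E_kP_+\gtrsim\frac{\alpha\lambda_k}{(1+\lambda_k)^2},\quad \mathbb E_kP_-\le\frac{\mathbb E_kP_+}{20},\quad \mathbb E_kG\lesssim\alpha,\quad \mathbb E_kQ\lesssim\frac1M,\quad \mathbb E_k\theta\gtrsim1 .$$

**Lemma 2.** In Stage II, $P_+\lesssim\lambda_k/\alpha$ and $(1-O(\delta))\psi\le2\ell p\lesssim\psi+P_+$. Moreover,
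$$\mathbb E_kP_+\gtrsim\bar p\,\mathbb E_k[w\theta]\gtrsim\bar p\,(\lambda_k\bar u^2+\mathbb E_kw^2),\qquad \mathbb E_kP_-\le\frac{\mathbb E_kP_+}{20}.\tag{5}$$
With $R=\mathbb EP_+/\alpha$,
$$\mathbb EG\lesssim\psi+R,\qquad \mathbb E\theta^2\lesssim\bar u^2+R,\qquad \mathbb EQ\lesssim\bar u^2/M+R.$$

**Lemma 3.** Let $W$ be in either stage and let $\sigma$ be a transposition. Put $D=W-\sigma W$ and $E=\nabla L(W)-\nabla L(\sigma W)$. Then
$$\mathbb E\|\nabla\ell-\sigma\nabla\ell\|^2\lesssim\frac{\mathbb EG}M,\qquad \|E\|^2\lesssim\frac{\mathbb E\theta^2}{M^2}\|D\|^2,\qquad \langle D,E\rangle\ge-\frac{\nu}M\|D\|^2 .$$
Here $\nu=O(\alpha)$ in Stage I and $\nu=O(\psi\bar u+R)$ in Stage II. In Stage II with $\bar p\le\delta$, one may take $\nu=\frac94\psi+O(R)$.

For the next lemma, let $\mathbb E^t$ denote expectation over a fresh sample at $W_t$. For a transposition $\sigma$, let $D_t,E_t$ be the matrices $D,E$ at $W_t$. Define
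$$\Gamma_t=\prod_{j<t}\max\Big(1,\frac{\|D_j-\eta E_j\|}{\|D_j\|}\Big),\qquad V_t=\frac{\eta^2}B\sum_{j<t}\mathbb E^j\|\nabla\ell-\sigma\nabla\ell\|^2,$$
with $0/0=1$.

**Lemma 4.** Under (iii), the following hold together with probability at least $1-3\beta/5$.

(a) $\|W_0\|\le M^{-4}$.

(b) For $X=Q$ and for each $X=P_\pm\mathbf 1[k=k']$, and for all $t'\le t\le T$,
$$\frac12\sum_{j=t'}^{t-1}\eta\,\mathbb E^jX-\frac\delta3\le\sum_{j=t'}^{t-1}\eta\langle X\rangle_j\le2\sum_{j=t'}^{t-1}\eta\,\mathbb E^jX+\frac\delta3 .$$

(c) For all transpositions and all $t\le T$,
$$\|D_t\|\lesssim\Gamma_t\big(M^{-4}+V_t\sqrt{B/\eta}+\Lambda\sqrt{\eta/B}\big).$$

**Lemma 5.** Let $\kappa>0$ and $v_j\ge0$. If $v_t\le2v_{t'}\exp(-\kappa\sum_{j=t'}^{t-1}v_j)$ for all $t'\in[t_2,t)$, then $v_t\le2/(\kappa(t-t_2))$.

**Lemma 6.** For fixed unit vectors $v,v'$ and $x>0$,
$$\Pr\big(|v^\top(W_T-\overline W_T)v'|>x\operatorname{as}(W_T)\big)\le2e^{-x^2/32}.$$

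## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Work on the event of Lemma 4. Set
$$t_1=\big\lceil C_1\Lambda K(K+\alpha^{-1})/(\eta\alpha)\big\rceil,$$
where $C_1$ is large in terms of $\delta$. By (ii), both $\eta t_1\alpha/M$ and $K\Lambda/(\alpha M)$ are $O(1/C)$.

We claim that $W_t$ is regular with parameters $(a_t,Z(t))$, in Stage I for $t<t_1$ and in Stage II for $t_1\le t\le T$. Assume this at all times before $t$. Steps 1–4 prove it at time $t$, including $t=0$.

**Step 1: positions.** Let $H_k(t)=\frac\eta K\sum_{j<t}\mathbb E^j_kP_+$. By (4) and $\sum_ig_i=0$, a sample with step $k$ raises each $Z_{kk}-Z_{hk}$, $h\ne k$, by at least $(\eta/B)(P_+-2P_-)$. Lemmas 1, 2 and 4(b) therefore give, for $t'\le t''\le t$,
$$\lambda_{hk}(t'')\le e^\delta\lambda_{hk}(t')\,e^{-(H_k(t'')-H_k(t'))/4}.\tag{6}$$
In particular, $\lambda_{hk}\le e^\delta$ and $\lambda_k\le2Ke^{-H_k/4}$ up to time $t$.

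Since $P_+\lesssim\min(1,\lambda_k/\alpha)$, each iteration increases $e^{H_k/4}$ by $O(1/\alpha)$. Hence $H_k(t)\lesssim\Lambda$. By Lemma 4(b),
$$|Z_{hk}(t)|\lesssim\Lambda,\qquad \sum_{j<t}\eta\big(\mathbb E^jP_++\langle P_++P_-\rangle_j\big)\lesssim K\Lambda .\tag{7}$$

Suppose $t\ge t_1$. If $\lambda_k\le\delta\alpha/2$ at some time before $t_1$, then (6) gives $\lambda_k(t)\le\delta\alpha$. Otherwise $\lambda_k\in[\delta\alpha/2,2K]$ throughout Stage I, and Lemma 1 gives
$$H_k(t_1)\gtrsim\frac{\eta t_1\alpha}K\min(\delta\alpha,1/K)\gtrsim C_1\Lambda .$$
For large $C_1$, this again gives $\lambda_k(t)\le\delta\alpha$.

**Step 2: patterns.** We have
$$\Big|-\sum_{x_i=q}g_i-2\ell p\Big|\le P_++P_-.$$
In Stage II, Lemma 2 writes $2\ell p$ as a main term between $(1-O(\delta))\psi$ and $O(\psi)$, plus $O(P_+)$. Let $\tilde a_t$ be the contribution of these main terms to $a_t$ in (4). It is nondecreasing and vanishes up to time $t_1$. By Lemma 1 and (7),
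$$|a_t-\tilde a_t|\lesssim(\eta t_1\alpha+K\Lambda)/M,$$
which is at most $\delta$ for large $C$. This gives the requirement on $a_t$ in both stages.

Since $\log\psi$ is $2$-Lipschitz, for $t_1\le j<t$ we have
$$(1-O(\delta))\frac\eta M\psi(\tilde a_j)\le\tilde a_{j+1}-\tilde a_j\lesssim\frac\eta M\psi(\tilde a_j).\tag{8}$$
The increments are $O(1/M)$, so $\int_0^{\tilde a_t}da/\psi(a)\asymp\eta(t-t_1)/M$ for $t\ge t_1$. Put $\zeta_t=\alpha e^{\tilde a_t}/(1-\alpha)$. In this variable $\psi=\zeta/(1+\zeta)^3$, and integration gives
$$(\zeta_0^{-1}-\zeta_t^{-1})+(\zeta_t^2-\zeta_0^2)\asymp\frac{\eta(t-t_1)}M,\qquad \zeta_0\asymp\alpha .\tag{9}$$

Thus $\tilde a_t\lesssim\Lambda$, and (8) gives $\sum_{t_1\le j<t}\eta\psi(a_j)\lesssim M\Lambda$. Using $\bar u^2\lesssim\psi/\alpha$, (7), and Lemmas 1 and 2, we obtain
$$\sum_{j<t}\eta\,\mathbb E^jG\lesssim M\Lambda,\qquad \sum_{j<t}\eta\,\mathbb E^j\theta^2\lesssim\frac{M\Lambda}\alpha,\qquad \sum_{j<t}\eta\,\mathbb E^jQ\lesssim\frac{K\Lambda}\alpha .\tag{10}$$
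Since $|\sum_{y_i=q}g_i|\le Q+P_++P_-$, Lemma 4(b) also gives $|b_t|\lesssim K\Lambda/(\alpha M)$.

**Step 3: asymmetry.** By Lemma 3,
$$\log\Gamma_t\le\sum_{j<t}\Big(\frac{\eta\nu_j}M+O\Big(\frac{\eta^2\,\mathbb E^j\theta^2}{M^2}\Big)\Big).$$
The second terms sum to $O(1)$ by (10). Stage I contributes $O(1)$ to the first terms, and by (7) so do all terms involving $R$. Two contributions remain.

- At Stage II times with $\bar p\le\delta$, we have $\tilde a_{j+1}\le\log(1/\alpha)+1$. By (8), these times contribute at most $\frac94(1+O(\delta))(\log(1/\alpha)+1)$.
- At the other Stage II times, $\zeta_j\ge\delta/2$. By (8), they contribute $O\big(\int_{\delta/2}^\infty\frac{d\zeta}{\zeta(1+\zeta)}\big)=O(1)$.

Hence $\Gamma_t\lesssim\alpha^{-5/2}$. Lemma 3 and (10) give $V_t\lesssim\eta\Lambda/B$. By Lemma 4(c),
$$\operatorname{as}(W_t)\lesssim\alpha^{-5/2}\big(M^{-4}+\Lambda\sqrt{\eta/B}\big).\tag{11}$$

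**Step 4: regularity.** A score involves at most three patterns. On these, any permutation agrees with a product of at most three transpositions. So the scores of $W_t$ and $\overline W_t$ differ by $O(\operatorname{as}(W_t))$. By (1), the error in Definition 2 is
$$O\big(\operatorname{as}(W_t)+\|W_0\|+|b_t|+K\Lambda/M\big).$$
By (ii), (iii) and (11), this is at most $\delta$ for large $C$. The induction is complete.

**Step 5: lower bounds.** In Stage I, $L\gtrsim1$ by Lemma 1. In Stage II, the weight formula (13) in Appendix C.2 gives $u\asymp\bar u$. Hence $L\gtrsim(1+\zeta_t)^{-2}$. By (9), we always have $\zeta_t^2\lesssim1+\eta t/M$, and we have $\zeta_t\le2\zeta_0$ when $\eta t\le cM/\alpha$. Both lower bounds follow.

**Step 6: upper bound.** By (9), there is $t_2\asymp M/(\eta\alpha)$ with $t_2\ge2t_1$ such that, for $t\ge t_2$,
$$\bar p\ge\tfrac12,\qquad \bar u^2\asymp\zeta_t^{-2}\asymp M/(\eta t).$$
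Let $U=(\alpha l)^{-1}\sum_i\lambda_{h_ik}$, where the sum is over off-step columns with $x_i=q$ and $y_i\ne z$. By (13), $U\lesssim w\lesssim U+\bar u$. Then (5) gives
$$\mathbb E^t_kP_+\gtrsim\mathbb E^t_k[U^2+\bar uU]\qquad(t\ge t_2).\tag{12}$$
For each fixed prompt, $U$ obeys the same inequality (6) as the $\lambda_{hk}$. So Lemma 5 applies to $v_t=\mathbb E_k^tU^2$ with $\kappa\asymp\eta/K$. For $t\ge2t_2$ we conclude that
$$L(W_t)\le\mathbb E^t\theta^2\lesssim\bar u^2+\mathbb E^tU^2\lesssim\frac{M+K}{\eta t}\lesssim\frac M{\eta t}.\qquad\blacksquare$$

### B.2 Proof of Proposition 1

The bounds (2) were obtained in Steps 1–3 and 6. Condition 2 gives $\mathbb E_kU\gtrsim\lambda_k/(\alpha M)$. Also $\bar u\gtrsim\varepsilon_T$ on $[t_2,T]$. By (6) and (12), Lemma 5 applies to $v_t=\lambda_k(t)$ with $\kappa\asymp\eta\varepsilon_T/(K\alpha M)$. It yields
$$\lambda_k(T)\lesssim\frac{K\alpha M}{\eta T\varepsilon_T}=K\alpha\varepsilon_T.\qquad\blacksquare$$

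### B.3 Proof of Theorem 2

For each query and each step $k$, consider the prompt whose earlier generated steps are correct. By induction on $k$, it suffices to show that all these prompts are decoded correctly.

**Attention weights.** These prompts are independent of training. Together they contain $e^{O(\Lambda)}$ key–query pairs, all of bounded norm. Apply Lemma 6 to each pair with $x\asymp\sqrt\Lambda$, and use (2) and (v). With probability at least $1-4\beta/5$, Proposition 1 holds and every score of $W_T$ is within $\rho/40$ of the corresponding score of $\overline W_T$.

Let $q=z_{k-1}$. By (1), the score of a column $(x;y)+c_h$ under $\overline W_T$ is
$$a_T\langle x,\Pi\mu_q'\rangle+Z_{hk}+\langle\bar\mu,\mu'_q\rangle\sum_{k'}Z_{hk'}+O(|b_T|+\|W_0\|).$$
By (v), the last term is at most $\rho/40$ in absolute value. The third term depends on the column only through $h$, and it is $O(K\Lambda/\sqrt M)=O(1)$. By (iv), noise does not affect the first term.

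Call an on-step column with input pattern $q$ a *voter*. After a common rescaling, every voter has weight in $[e^{-\rho/20},e^{\rho/20}]$. By (iv) and Proposition 1, all other columns have total weight
$$O\big(l_{ts}(e^{-\gamma a_T}+\lambda_k)\big)=O\big(l_{ts}K(\alpha\varepsilon_T)^\gamma\big).$$
By (v), this is at most $l_{ts}I/4\le l_{ts}\phi_k\rho_k/4$.

**Votes.** Let $n_j$ count the voters with label pattern $j$, and put $n=l_{ts}\phi_k$. Each $n_j$ is a sum of independent indicators. We have $\mathbb En_{z_k}=n$ and $\mathbb En_j\le(1-\rho_k)n$ for $j\ne z_k$. By Bernstein's inequality,
$$n_{z_k}\ge(1-\rho_k/4)n,\qquad n_j\le(1-3\rho_k/4)n\quad(j\ne z_k),$$
except with probability $M'e^{-\Omega(n\rho_k^2)}$. Since $n\rho_k^2\ge l_{ts}I$, a union bound over queries and steps costs at most $\beta/5$.

Among the voters, label $z_k$ then leads every other label by weight at least
$$n\big[e^{-\rho_k/20}(1-\rho_k/4)-e^{\rho_k/20}(1-3\rho_k/4)\big]\ge0.35\,n\rho_k .$$
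This exceeds the total weight of the non-voters. The noise is orthogonal to the TSR patterns, so $\langle F,\mu'_j\rangle$ equals the attention mass on label $j$. The nearest pattern to $F$ is therefore $\mu'_{z_k}$. $\blacksquare$

### B.4 Proof of Theorem 3

Use noiseless examples. In both tasks, $f_1,\dots,f_{K-1}$ are the identity. At these steps, state $1$ stays at $1$ with probability $s$ and otherwise moves to $3$. All other states stay fixed.

The map $f_K$ is the identity in the first task and the transposition $(1\,2)$ in the second. At step $K$, states $1$ and $2$ move to their correct image with probability $1/(2-\rho)$, and otherwise to the other element of $\{1,2\}$. The remaining states stay fixed.

For query $1$, start a fraction $\alpha'$ of the examples at $1$ and the rest at $3$. Both tasks have the stated parameters, and step $K$ attains $I=\alpha'\tau\rho^2$. Their correct answers differ.

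The two prompt laws differ only in the last transition of examples that are still at state $1$. Their Kullback–Leibler divergence is therefore
$$\mathrm{KL}=l_{ts}\,\alpha's^{K-1}\frac\rho{2-\rho}\log\frac1{1-\rho}\le2l_{ts}I .$$
The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\beta\ge\frac12e^{-2l_{ts}I}$. $\blacksquare$

### B.5 Proof of Theorem 4

Padding columns have value zero. They only rescale $F$ by a positive factor, which does not change the decoded pattern.

For query $q$, the expected number of voters with label $j$ is $n'A(q,j)$, where $n'\ge\alpha'l_{ts}$ is the number of examples starting at $q$. The largest of these means is at least $\alpha'\tau_ol_{ts}$, and every other mean is at most $1-\rho_o$ times the largest. The proof of Theorem 2 now applies with $k=1$. $\blacksquare$

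## C Proof of Lemmas

### C.1 Proof of Lemma 1

Fix $k$, and put $\hat p=\alpha/(1+\lambda_k)\ge\alpha/(2K)$ and $o=\lambda_k/(1+\lambda_k)$. Each step has $l$ or $l+1$ columns, of which $\alpha l$ or $\alpha l+1$ are matching. Regularity gives
$$\omega_i=(1+O(\delta))\frac{\lambda_{h_ik}}{l(1+\lambda_k)},\qquad p=(1+O(\delta))\hat p,\qquad w+r=(1+O(\delta))o .$$
In particular, $1-p\ge c_0/2$. By Condition 1(b), $\mathbb E_kr\lesssim o/M\lesssim\delta o\hat p$ and $\mathbb E_kQ\lesssim1/M$. The bounds $P_+\lesssim\lambda_k$, $2\ell p\lesssim\alpha$ and $\mathbb E_k\theta\gtrsim1$ follow.

The quantity $S$ is the sum of $\omega_i\omega_{i'}$ over ordered pairs with $y_i=y_{i'}\ne z$. Let $S_0$ be the part from pairs of matching columns in the same step, and put $S_1=S-S_0$.

The matching mass in any step is at most $(1+O(\delta))p$. The off-step matching masses sum to $(1+O(\delta))\alpha(w+r)$. Hence
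$$S_0\le(1-c_0/2)\,p(1-p).$$
Separating the diagonal pairs and using Condition 1(b) gives
$$\mathbb E_kS_1\lesssim\hat p/(\alpha l)+1/M\lesssim\delta\hat p .$$
Since $G\le p+r+S$, we get $\mathbb E_kG\lesssim\alpha$.

Next, $\pi_z\theta\ge p(1-p)-r$. Thus $\pi_z\theta-S\ge c'\hat p-r-S_1$ for some $c'>0$ depending only on $c_0$. By (3),
$$P_-\le2r+w(r+S_1),\qquad P_+\ge w(c'\hat p-r-S_1).$$
Taking expectations gives $\mathbb E_kP_-\lesssim\delta o\hat p$ and $\mathbb E_kP_+\gtrsim o\hat p$. This proves the lemma for small $\delta$. $\blacksquare$

### C.2 Proof of Lemma 2

Since $a\ge-\delta$, we have $\bar u\lesssim\bar p/\alpha$. The ratio of off-step to on-step attention is $O(\lambda_k\bar p/\alpha)=O(\delta\bar p)$. Therefore
$$\omega_i=(1+O(\delta))\,\lambda_{h_ik}\cdot\begin{cases}\bar p/(\alpha l),&x_i=q,\\ \bar u/((1-\alpha)l),&x_i\ne q.\end{cases}\tag{13}$$
So $p=(1+O(\delta))\bar p$ and $u=(1+O(\delta))\bar u$. An off-step column has label $z$ with probability at most $2/M$. Hence
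$$w+r\lesssim\lambda_k\bar p/\alpha\lesssim\delta\bar p,\qquad \mathbb E_kr\lesssim\delta\lambda_k\bar p,\qquad \mathbb E_kw\gtrsim\lambda_k\bar u .\tag{14}$$
In particular, $P_+\lesssim\lambda_k/\alpha$.

Let $\chi l^2$ count the ordered pairs of non-matching rows that coincide, including diagonal pairs. Then $\chi\le1$ and
$$\mathbb E_k\chi\le1/l+2/M\lesssim\delta\alpha,\qquad S\le O(\bar u^2\chi)+2w^2 .\tag{15}$$
Since $w^2\lesssim\delta p\theta$, we get $\pi_z\theta-S\ge p\theta/2-O(\bar u^2\chi)$. By (3),
$$P_+\ge\tfrac12pw\theta-O(w\bar u^2\chi),\qquad P_-\lesssim w\bar u^2\chi+\theta^2r .\tag{16}$$

Put $J=\bar p(\lambda_k\bar u^2+\mathbb E_kw^2)$. By (14), (15) and $\theta=u+w$,
$$\mathbb E_k[w\bar u^2\chi+\theta^2r]\lesssim\delta J,\qquad \bar p\,\mathbb E_k[w\theta]\gtrsim J .\tag{17}$$
Together with (16), this proves (5).

For the bounds on $2\ell p$, first note that $2\ell p\ge pu^2\ge(1-O(\delta))\psi$. Also $2\ell p\lesssim\psi+pw^2$. By (16) and $w\lesssim\bar p$, we have $pw^2\lesssim P_++\psi$.

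Finally, (5) and $\bar p\gtrsim\alpha$ give $\mathbb Ew^2\le\mathbb E[w\theta]\lesssim R$. This proves the bound on $\mathbb E\theta^2$. The bound on $\mathbb EG$ follows from $G\lesssim\bar p\theta^2+\bar u^2\chi+w^2$. Let $u_q$ be the part of $u$ on label $q$. Then
$$Q\lesssim\bar u^2\mathbf 1[z=q]+\bar uu_q+w\theta .$$
Condition 1(b) gives $\Pr(z=q)\le2/M$ and $\mathbb Eu_q\lesssim\bar u/M$. This proves the bound on $\mathbb EQ$. $\blacksquare$

### C.3 Proof of Lemma 3

**Averaging over relabelings.** Every matrix on the segment from $\sigma W$ to $W$ is regular with the same parameters. Call a quantity *stable* if it is a polynomial of bounded degree in $\omega$ whose coefficients are nonnegative and unchanged by relabeling the prompt. Examples are $p,u,w,r,\theta,S$ and $g_i^\pm$. By regularity, a stable quantity changes by at most a constant factor when the prompt is relabeled or the matrix moves along the segment.

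Let $D'$ be any matrix with $\sigma D'=-D'$, and put $v_i=\tilde p_i^\top D'\tilde q$. Since $c_h^\top D'c_k=0$, the number $v_i$ is a sum of five entries of $D'$ in the pattern and position basis. These lie in five disjoint blocks. Under a uniform relabeling, each is uniform on a set of at least $M$ entries. So $v_i^2$ has average at most $5\|D'\|^2/M$. By Condition 1(a),
$$\mathbb E_k[\Phi v_i^2]\lesssim\mathbb E_k[\Phi]\,\|D'\|^2/M\qquad\text{for every stable }\Phi.\tag{18}$$
The same bound holds for $\bar v_i=v_i-\sum_j\omega_jv_j$, because $\bar v_i^2\le2v_i^2+2\sum_j\omega_jv_j^2$.

**Noise.** Let $\iota_i$ indicate that $\sigma$ moves one of $x_i,y_i,q$. Then $\|\nabla\ell-\sigma\nabla\ell\|\lesssim\sum_i|g_i|\iota_i\le2$. Hence
$$\|\nabla\ell-\sigma\nabla\ell\|^2\lesssim\sum_i(g_i^++g_i^-)\iota_i.$$
The average of $\iota_i$ over relabelings is at most $6/M$. Stability of $g_i^\pm$ gives the first claim.

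**Smoothness.** In the direction $D'$,
$$\ell''=\|\pi'\|^2+\sum_ig_i\bar v_i^2,\qquad \pi'_j=\sum_{y_i=j}\omega_i\bar v_i .\tag{19}$$
Cauchy–Schwarz and $\pi_z'=-\sum_{j\ne z}\pi_j'$ give $\|\pi'\|^2\le2\theta\sum_i\omega_i\bar v_i^2$. Hence $|\ell''|\le4\theta\sum_i\omega_i\bar v_i^2$.

By (18), along the segment the Hessian form of $L$ has norm $O(\mathbb E\theta/M)$ on the subspace $\{D':\sigma D'=-D'\}$. Both $D$ and $E$ lie in this subspace, because $\nabla L(\sigma W)=\sigma\nabla L(W)$. Integrating along the segment gives the second claim.

**Negative curvature.** Take $D'=D$. It suffices to bound $-\mathbb E\ell''$ at each point of the segment. By (19), $-\ell''\le\sum_ig_i^-\bar v_i^2$. In Stage I, (18) and $\mathbb EG\lesssim\alpha$ give the claim.

In Stage II, the $g_i^-$ of the non-targets sum to $\theta^2r+S(u+w+r)$. By (14), (15), (17) and (5), this has expectation
$$O(\delta\psi\bar u+R).\tag{20}$$
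The targets share one value $v_*$ and contribute $2\ell p\,\bar v_*^2$. By Jensen's inequality,
$$\bar v_*^2\le\sum_{i\text{ not a target}}\omega_i(v_*-v_i)^2.$$
Moreover, $2\ell p(u+w+r)\lesssim\psi\bar u+w\theta+\theta^2r$, which has expectation $O(\psi\bar u+R)$. Applying (18) gives $\nu=O(\psi\bar u+R)$.

**The case $\bar p\le\delta$.** Now $2\ell p\le(1+O(\delta))\psi(1+S)$ and $\mathbb ES\lesssim\delta$. In view of (18) and (20), it suffices to prove
$$\|\bar v_*\|_{L^2}\le(\sqrt2+O(\sqrt\delta))\,\|D\|/\sqrt M .\tag{21}$$
Let $\operatorname{av}$ be the unweighted average over on-step non-targets. By (13) and (18), replacing $\sum_i\omega_iv_i$ by $\operatorname{av}v_i$ costs $O(\delta)\|D\|/\sqrt M$ in $L^2$.

Let $X,Y$ be the blocks of $D$ that pair input and label keys with pattern queries. Let $X',Y'$ be those that pair them with position queries. The positional key terms cancel, so
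$$v_*-\operatorname{av}v_i=(X_{qq}+X'_{qk}+Y'_{zk})+\big(Y_{zq}-\operatorname{av}(X_{x_iq}+Y_{y_iq})\big)-\operatorname{av}(X'_{x_ik}+Y'_{y_ik}).$$
We bound the three groups in $L^2$.

1. Each of $(q,k)$ and $(z,k)$ is uniform on $[M]\times[K]$. So the first group has norm at most
$$\frac{\|X\|+K^{-1/2}\|X'\|+K^{-1/2}\|Y'\|}{\sqrt M}\le\sqrt{1+\frac2K}\,\frac{\|D\|}{\sqrt M}\le\frac{\sqrt2\,\|D\|}{\sqrt M}.$$
2. By Condition 1, each index pair in the second group takes any given value with probability at most $2/M^2$. This group has norm $O(\|D\|/M)$.
3. The columns of $X'$ and $Y'$ sum to zero, because $\sigma D=-D$. Entries at two distinct uniformly random patterns therefore have nonpositive expected product. Only coinciding rows contribute positively, so the third group has second moment $O(\mathbb E\chi\,\|D\|^2/M)$.

Since $1/M$ and $\mathbb E\chi$ are $O(\delta)$, inequality (21) follows. $\blacksquare$

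### C.4 Proof of Lemma 4

We show that each part fails with probability at most $\beta/5$.

(a) This follows from $\mathbb E\|W_0\|\le2d\xi$ and Markov's inequality.

(b) For $X\in[0,2]$, convexity gives $\mathbb Ee^{X/2}\le e^{\mathbb EX}$ and $\mathbb Ee^{-X/2}\le e^{-\mathbb EX/4}$. Apply these bounds conditionally, one sample at a time. Markov's inequality and a union bound over $X,t',t$ give (b) with additive error $O(\eta\Lambda/B)$. By (iii), this is at most $\delta/3$.

(c) We have $D_{t+1}=D_t-\eta E_t+\sum_{n=1}^B\Xi_{t,n}$. Given the past, the $\Xi_{t,n}$ are independent and centered, and have norm $O(\eta/B)$. Their second moments sum to at most $V_{t+1}-V_t$.

Choose $\kappa\asymp\sqrt{B/\eta}$ with $\kappa\|\Xi_{t,n}\|\le1$. The function $\varphi(X)=\cosh(\kappa\|X\|)$ has Hessian at most $\kappa^2\varphi(X)$ times the identity. Taylor's formula therefore gives
$$\mathbb E\varphi(X+\Xi)\le\varphi(X)\exp(2\kappa^2\mathbb E\|\Xi\|^2)$$
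for every centered $\Xi$ with $\kappa\|\Xi\|\le1$.

The factor $\Gamma_{t+1}\ge1$ is determined at time $t$, and $\|D_t-\eta E_t\|/\Gamma_{t+1}\le\|D_t\|/\Gamma_t$. Hence $\varphi(D_t/\Gamma_t)e^{-2\kappa^2V_t}$ is a nonnegative supermartingale. The maximal inequality and a union bound over transpositions give, for all $t$,
$$\|D_t\|/\Gamma_t\le\|D_0\|+2\kappa V_t+O(\Lambda/\kappa).$$
With (a), this is (c). $\blacksquare$

### C.5 Proof of Lemma 5

Put $s_{t'}=\kappa\sum_{j=t'}^{t-1}v_j$. The hypothesis gives
$$\kappa v_t\le2(s_{t'}-s_{t'+1})e^{-s_{t'}}\le2\int_{s_{t'+1}}^{s_{t'}}e^{-x}\,dx .$$
Summing over $t'\in[t_2,t)$ gives $\kappa v_t(t-t_2)\le2$. $\blacksquare$

### C.6 Proof of Lemma 6

The laws of the initialization and the data are invariant under relabeling, and SGD commutes with relabeling. So $W_T$ has the law of $\sigma W_T$ for an independent uniform permutation $\sigma$. Relabeling changes neither $\overline W$ nor $\operatorname{as}(W)$. It therefore suffices to fix $W$ and bound the deviation of $v^\top(\sigma W)v'$ from its mean $v^\top\overline Wv'$.

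Let $r_j$ be the sum of the norms of the projections of $v$ and $v'$ onto $\operatorname{span}\{(\mu_j;0),(0;\mu_j)\}$. Then $\sum_jr_j^2\le4$.

For a transposition $\sigma'=(j\,j')$, the matrix $\sigma W-\sigma'\sigma W$ has norm at most $\operatorname{as}(W)$. Its bilinear form vanishes when both arguments are fixed by $O_{\sigma'}$. Thus replacing $\sigma$ by $\sigma'\sigma$ changes $v^\top(\sigma W)v'$ by at most $(r_j+r_{j'})\operatorname{as}(W)$.

Reveal the values $\sigma^{-1}(j)$ in decreasing order of $r_j$. Any two outcomes at $j$ can be coupled by transposing $j$ with a later index. The corresponding increment of the Doob martingale is therefore at most $2r_j\operatorname{as}(W)$ in absolute value. Azuma's inequality completes the proof. $\blacksquare$
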